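# Data-driven Screening of Sparse Signals: Exact Phase Transitions from an Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Summary.** The primary screen of a high-throughput study should return a small subset that contains nearly all signals. We determine how small this subset can be when the effect size distribution is unknown and the missed discovery rate must be controlled whatever that distribution is. For a broad class of normal mixtures, the optimal exponent is given by an obstacle problem for subharmonic functions in the complex plane. Its solution shows how many signals can be hidden at each effect size, and at which effect sizes signals can be proved to exist. One procedure, valid in finite samples, attains the exponent. Explicit phase diagrams show that stronger signals can force a larger subset, and that heteroscedasticity can make detection easier while making screening harder. For normally distributed effects with reliability $\varrho$, the top $n^{1-\beta}$ of $n$ units can be screened with the oracle exponent if and only if $\beta\le\sqrt{1-\varrho^2}/\operatorname{arcosh}(1/\varrho)$.

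**Keywords:** deconvolution, missed discovery rate, obstacle problem, phase transition, screening boundary

## 1. Introduction

A unit discarded in the first stage of a multistage study is never measured again. The screen must therefore shrink the library and also guarantee that few signals are lost. Cai and Sun (2017) formulated this task as minimizing the expected subset size subject to a bound on the missed discovery rate (MDR). In a two-point normal mixture with signal strength $\sqrt{2r\log n}$, they showed that $r=\kappa$ is the boundary for reducing the null cases by a factor $n^{\kappa}$. Their boundary is attained using the true model parameters, and their plug-in procedure is justified for a non-vanishing proportion of signals. They left open a phase transition theory for general models.

An investigator who does not know the effect size distribution faces two difficulties. There may be many weak signals that leave no trace in the data. In addition, observations that seem to come from a few strong signals may come from a suitable arrangement of weaker ones. A valid procedure must guard against every distribution that the data cannot rule out, so the problem is to describe these distributions.

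Several lines of work bear on this problem. Detection boundaries for testing a specified null were obtained by Ingster (1998), Donoho and Jin (2004), Cai et al. (2011) and Cai and Wu (2014). Meinshausen and Rice (2006), Cai et al. (2007) and Brennan et al. (2020) gave lower confidence bounds for the number of signals. The closest work on screening is Jeng and Hu (2022). Under independence, they control the false negative proportion efficiently when there are $n^{1-\beta}$ signals and every one has strength $r>2\beta-1$. Subsets containing the single best unit go back to Gupta (1965), and Kim and Ramdas (2025) obtained locally minimax separation rates for that problem. These results do not give the smallest valid subset size under a general effect size distribution.

This article has three goals:

(i) to describe the distributions that cannot be told apart from a given one (Theorem 2);

(ii) to derive the exact data-driven screening boundary (Theorem 3);

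(iii) to compute the boundary in standard models (Theorems 4–6).

As a by-product, we close the gap between the two exponents of Polyanskiy and Wu (2014) for the amplitude-constrained Gaussian channel.

Some of the tools are borrowed. Our procedure optimizes over a confidence set for the marginal law, as in Donoho (1988) and Ignatiadis and Wager (2022). The duality between linear estimators and indistinguishable priors follows Donoho and Liu (1991) and Polyanskiy and Wu (2019), who also combine it with complex analysis. Subharmonic envelopes are known to govern the growth of weighted holomorphic functions (Saff and Totik, 1997; Berman, 2009). The new step is to show that sampling error and positivity of the prior act as two obstacles for one such envelope, with no loss in the exponent.

Section 2 gives the formulation and the procedure. Section 3 develops the general theory, and Section 4 derives explicit phase diagrams. A discussion follows in Section 5. The theorems are proved in Section 6 and the lemmas in Section 7.

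## 2. Honest Screening: Framework and a Data-driven Procedure

### 2.1. Problem formulation

Consider the model

$$X_i=\mu_i+Z_i,\qquad \mu_i\sim G,\quad Z_i\sim N(0,1),\quad i=1,\dots,n, \tag{2.1}$$

where all $\mu_i$ and $Z_i$ are independent and $G$ is unknown. For a prior $H$, write $F_H$ and $f_H$ for the marginal law and density of $X_i$. We study two definitions of the signal set $\mathcal I$.

* **Floor target.** $\mathcal I=\{i:\mu_i\ge a\}$, where $a$ is the smallest effect of scientific interest.
* **Rank target.** $\mathcal I$ consists of the $k$ units with the largest effects, with ties broken at random.

A possibly randomized subset $\mathcal S$ is *honest* at MDR level $\alpha$ if

$$E_G|\mathcal I\setminus\mathcal S|\le\alpha E_G|\mathcal I|\quad\text{for every }G. \tag{2.2}$$

The aim is to minimize $E_G|\mathcal S|$ at the true $G$. In asymptotic statements $\alpha$ may depend on $n$, provided that $\limsup\alpha<1$ and $\log(1/\alpha)=o(\log n)$.

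### 2.2. The screening procedure

Let $\hat F$ be the empirical law of the observations and let $\lambda_n=\sqrt2+[\log\{n^2(n+1)/\alpha\}]^{1/2}$. Let $\mathcal C_n$ be the set of priors $H$ such that

$$\big|\hat F(I)^{1/2}-F_H(I)^{1/2}\big|\le\lambda_n/\sqrt n\quad\text{for all intervals }I.$$

For the floor and rank targets respectively, define

$$T(H)=\sup\{t:H[a,t)\le(\alpha/3)H[a,\infty)\},\qquad T(H)=\sup\{t:H[t,\infty)\ge k/n\}.$$

**PROCEDURE 1.** *Let $\hat T=\inf_{H\in\mathcal C_n}T(H)$ and let $z_{\alpha/3}$ be the upper $\alpha/3$ quantile of $N(0,1)$. Select $\hat{\mathcal S}=\{i:X_i\ge\hat T-z_{\alpha/3}\}$.*

**THEOREM 1.** *For $n\ge3$ and either target, Procedure 1 is honest. The MDR bound also holds conditionally on every value of $(\mu_1,\dots,\mu_n)$.*

## 3. Phase Transition in Data-driven Screening

### 3.1. Calibration

Put $L=\log n$. From now on, observations, effects and the floor are measured in units of $\sqrt{2L}$, unless stated otherwise. The noise density becomes $\phi_L(x)=(L/\pi)^{1/2}e^{-Lx^2}$. The floor $a$ is fixed in these units, and $k=\lceil n^{1-\beta}\rceil$ with $0<\beta\le1$.

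Honesty is required under all priors. Efficiency is evaluated under true priors $G_n$ of the following form.

**(A)** $G_n$ consists of finitely many atoms, with masses $n^{-\beta_j+o(1)}$ at fixed distinct points $d_j$, and a density $g_n$. Either $g_n(u)=n^{-b(u)+o(1)}$ locally uniformly for a continuous function $b$, or $g_n\equiv0$ and $b\equiv\infty$. For some $R$ and all large $n$, $G_n(|u|>R)\le n^{-2}$.

This includes two-point models, normal priors and sparse finite mixtures of normal priors. We take $R>|a|+1$ and $R>\max_j|d_j|$. Note that $b\ge0$ everywhere and $b\ge2$ outside $(-R,R)$.

Let $B(d_j)=\beta_j\wedge b(d_j)$ at the atoms and $B=b$ elsewhere. Define

$$h(x)=\min_u\{B(u)+(x-u)^2\},\qquad w(x)=\frac{1+h(x)\wedge1}{2},\qquad W(u)=\max_x\{w(x)-(x-u)^2\}. \tag{3.1}$$

Where there are data, the marginal density is about $n^{-h}$. It can be estimated to within about $n^{-w}$. Thus $n^{-W(u)}$ is the largest mass that can be added at $u$ without being noticed, if nothing else is changed. For $G_n=\delta_0$, the equation $W(\sqrt r)=\beta$ is the usual detection boundary.

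### 3.2. The obstacle problem

When $G_n$ has a density, much more mass may be hidden, because its trace can be cancelled by small changes of $g_n$ elsewhere. To quantify this, define on the complex plane

$$Q(u+iy)=W(u)+y^2,$$

and for $t\ge0$ let

$$V_t=\sup\{v:\ v\text{ is subharmonic on }\mathbb C,\ \ v\le Q-t\text{ on }\mathbb C,\ \ v\le b\text{ on }\mathbb R\}. \tag{3.2}$$

The obstacle $Q$ represents sampling error. The obstacle $b$ represents the amount of mass available for cancellation. Write $V=V_0$, and define the *visible set* and its strict version by

$$K=\{u\in\mathbb R:B(u)\le V(u)\},\qquad K^\circ=\bigcup_{t>0}\{u\in\mathbb R:B(u)\le V_t(u)\}.$$

Also let $K^\delta=\{u\in[-R,R]:B(u)\le V(u)+\delta\}$. Lemma 2 shows that $V$ is continuous, so the sets $K^\delta$ are compact and decrease to $K$ as $\delta\downarrow0$.

Let $\mathcal N_n$ be the set of priors $H$ with $|F_H(I)^{1/2}-F_{G_n}(I)^{1/2}|\le L/\sqrt n$ for all intervals $I$. With probability tending to one, $\mathcal C_n$ excludes every prior outside $\mathcal N_n$.

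**THEOREM 2.** *(Visibility). Assume (A).*

*(i) For every compact interval $J$,*
$$\sup_{H\in\mathcal N_n}H(J)\le n^{-\min_J(V\wedge B)+o(1)}.$$

*(ii) For every $u\in K^\circ$ and every open interval $J\ni u$,*
$$\inf_{H\in\mathcal N_n}H(J)\ge n^{-B(u)-o(1)}.$$

*(iii) Let $0<\delta<1$, and let $\nu_n$ be nonnegative measures on $[-R,R]$ with $\int n^{V}d\nu_n\le n^{-\delta}$. For large $n$ there are priors*
$$H_n=(1+\zeta_n)\,G_n|_{K^\delta}+c_n\nu_n,$$
*where the functions $\zeta_n$ tend to zero uniformly and $c_n\to1$, such that*
$$\int\big(f_{H_n}^{1/2}-f_{G_n}^{1/2}\big)^2\le n^{-1-\delta/3}. \tag{3.3}$$

By (3.3), $H_n\in\mathcal N_n$, and the laws of the whole sample under $H_n$ and $G_n$ are within $n^{-\delta/6}$ in total variation.

**REMARK 1.** Part (iii) shows that part (i) is sharp. It also shows that all effects away from the visible set can be removed without being noticed, even when their number is a positive power of $n$. Only a vanishing relative change in the rest of the prior is needed.

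### 3.3. The screening boundary

The optimal cutoff $q$ is read off from $V$ and $K$. For the floor target, let

$$\bar\beta=\min_{K\cap[a,\infty)}B,\qquad q=\min\{u\ge a:(V\wedge B)(u)\le\bar\beta\}, \tag{3.4}$$

where a minimum over the empty set is $\infty$. Here $n^{-\bar\beta}$ is the proportion of signals whose existence can be proved, and $q$ is the lowest point at which as many signals could be present. For the rank target, let

$$q=\max\{u\in K:B(u)\le\beta\}. \tag{3.5}$$

This set is nonempty because $V\ge0$ and $\min B=0$.

As usual, we exclude parameters that lie exactly on a phase boundary. There, the $o(1)$ terms in (A) can decide the answer. For the floor target we assume:

* **(R1)** either $q=a$, or $\inf\{B(u):u\in K^\circ,\ u>a\}=\bar\beta$;
* **(R2)** either $q$ is in the closure of $\{u\ge a:V(u)<\bar\beta\}$, or $q$ is the only minimizer of $B$ on $K\cap[a,\infty)$.

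For the rank target we assume:

* **(R3)** $q=\sup\{u\in K^\circ:B(u)<\beta\}$.

**THEOREM 3.** *(Data-driven screening boundary). Assume (A) and the conditions above for the chosen target. Let*
$$\kappa^*=\min_{x\ge q}h(x),$$
*and suppose that $\kappa^*\le1$. Then:*

*(i) Procedure 1 satisfies $E_{G_n}|\hat{\mathcal S}|\le n^{1-\kappa^*+o(1)}$.*

*(ii) Every honest procedure satisfies $E_{G_n}|\mathcal S|\ge n^{1-\kappa^*-o(1)}$.*

Part (ii) covers procedures designed for the particular sequence $G_n$, and is not restricted to thresholding rules. Procedure 1 uses no information about $G_n$.

**REMARK 2.** An oracle that knows $G_n$ has to control the MDR only under $G_n$. If the signals concentrate at a point $q_0$, its exponent is $h(q_0)$. It attains this by keeping the observations near $q_0$, and Lemma 5 with $H_n=G_n$ shows that it cannot do better.

## 4. Phase Diagrams and Sample Size Calculation

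### 4.1. The sparse normal mixture

In the original units, consider the model of Cai and Sun (2017),

$$X_i\sim(1-n^{-\beta})N(0,1)+n^{-\beta}N(\sqrt{2r\log n},\sigma^2),\qquad0<\beta<1. \tag{4.1}$$

For $\sigma\ge1$ this has the form (2.1). Use the floor $\sqrt{2r_0\log n}$, where $0<r_0<r$. A fixed cutoff just below the floor has exponent $r_0\wedge\beta$, and the oracle has exponent $r\wedge\beta$.

Let $x_*=\min\{1,(r+\beta)/(2\sqrt r)\}$, and define

$$\rho_{\rm scr}(\beta,r)=\begin{cases}(\beta-\frac12)_+&\text{if }\beta-\frac12\le x_*^2/4,\\[2pt] \big\{x_*-\sqrt{(1+x_*^2)/2-\beta}\big\}^2&\text{otherwise.}\end{cases}$$

**THEOREM 4.** *Consider (4.1) with $\sigma=1$. If $r_0>\rho_{\rm scr}(\beta,r)$, the optimal honest exponent is $\kappa^*=r\wedge\beta$. If $r_0<\rho_{\rm scr}(\beta,r)$, it is $\kappa^*=r_0$.*

On one side of the boundary the oracle can be matched. On the other side the data cannot improve on the fixed cutoff.

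Since $\rho_{\rm scr}$ depends on $r$, strong signals can mask weaker ones. For $\beta=0.9$ and $r_0=0.5$, we obtain $\kappa^*=0.55$ when $r=0.55$, but $\kappa^*=0.5$ when $r=0.9$. The stronger signals force a polynomially larger subset.

Theorem 4 also gives a sample size formula. Suppose that the floor and the true effect of a single replicate are $\theta_0<\theta_1$, and that each unit receives $N$ replicates. For $\beta\le2/3$ we have $\rho_{\rm scr}=(\beta-\frac12)_+$. The critical $N$ for shrinking the library by $n^{\kappa}$, with $\kappa<\beta$, is therefore

$$N=2\log n\cdot\min\left\{\frac{\kappa}{\theta_0^2},\ \max\left(\frac{\kappa}{\theta_1^2},\frac{\beta-1/2}{\theta_0^2}\right)\right\}.$$

When $\sigma>1$, the prior has a density and both obstacles matter. For $1<\sigma<\sqrt2$, define $s_0>0$ by $\cosh2s_0=1/(\sigma^2-1)$, and let

$$\gamma(\sigma)=1-\frac{s_0\coth s_0-1}{2\sinh^2s_0}\in(5/6,1).$$

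**THEOREM 5.** *Consider (4.1) with $1<\sigma<\sqrt2$ and $\beta>1/2$. There is $r_1(\sigma)>0$ such that the following hold for $r<r_1(\sigma)$.*

*(i) If $r<(\beta-\frac12)/\gamma(\sigma)$, then $\kappa^*=r_0$ for every $r_0<r$.*

*(ii) If $r>(\beta-\frac12)/\gamma(\sigma)$, then $\kappa^*=r$ for all $r_0<r$ sufficiently close to $r$.*

The detection boundary in this range is $r=(2-\sigma^2)(\beta-\frac12)$ (Cai et al., 2011). Both boundaries tend to $r=\beta-\frac12$ as $\sigma\downarrow1$, but they lie on opposite sides of that line. Variation among the signals creates a few large effects. These reveal that signals exist, but not where most of them lie.

### 4.2. Normally distributed effects

Suppose that $\mu_i\sim N(0,\tau^2)$ in the original units. Let $\varrho=\tau^2/(1+\tau^2)$ be the reliability of a measurement, and define

$$\beta^*(\varrho)=\frac{\sqrt{1-\varrho^2}}{\operatorname{arcosh}(1/\varrho)}\in(0,1).$$

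**THEOREM 6.** *The visible set is $K=[-\tau\sqrt{\beta^*},\tau\sqrt{\beta^*}]$, and $K^\circ$ is its interior. For the rank target with any $0<\beta\le1$, the optimal honest exponent is*
$$\kappa^*=\varrho\min\{\beta,\beta^*(\varrho)\}.$$

The oracle exponent is $\varrho\beta$. Beyond $\beta^*$, asking for fewer top units no longer changes the exponent of the honest subset. With $N$ replicates, the same formula applies with $N\tau^2$ in place of $\tau^2$.

For example, $\beta^*\approx0.658$ when $\tau=1$. To retain the single best unit, the oracle then keeps about $n^{0.5}$ units and the optimal honest procedure keeps about $n^{0.671}$. Gupta's rule, whose cutoff lies $(1+o(1))\sqrt{2\log n}$ below the largest observation, keeps about $n^{0.914}$.

The same constant answers a question in information theory. In the original units, let $C(A,P)$ be the largest mutual information between $\mu$ and $\mu+Z$ subject to $|\mu|\le A$ and $E\mu^2\le P$. Polyanskiy and Wu (2014, Theorem 4) showed that $\frac12\log(1+P)-C(A,P)$ decays exponentially in $A^2$, at a rate between $1/(2P)$ and $(\sqrt{1+P}-1)^{-2}$.

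**COROLLARY 1.** *For fixed $P>0$, as $A\to\infty$,*
$$\tfrac12\log(1+P)-C(A,P)=\exp\left\{-\frac{(1+o(1))A^2}{2P\,\beta^*(P/(1+P))}\right\}.$$

## 5. Discussion

The classical detection and screening boundaries come from optimizing over a threshold on the real line. The data-driven screening boundary is nonlocal. Whether effects of a given size can be shown to exist depends on the whole prior, through (3.2). For normal effects, the real-line comparison of $b$ with $W$ would place the transition at $(1+\varrho)/2$. This exceeds $1/2$, whereas the true value $\beta^*$ tends to zero as $\varrho\to0$.

The results determine exponents, and leave factors of order $n^{o(1)}$ unresolved. The constant $\lambda_n$ is conservative, and we have not studied numerical performance. The theory assumes independent normal errors of known variance. It does not cover (4.1) with $\sigma<1$, which is not of the form (2.1). For $\sigma>1$ outside the range of Theorem 5, Theorem 3 characterizes the boundary but we have no closed form.

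## 6. Proofs of Main Theorems

We first state six lemmas, which are proved in Section 7. Write $\ell=L-1$, and write $\nabla^2$ for the Laplacian. Call $v$ *admissible* if it belongs to the family in (3.2).

**LEMMA 1.** *For each $\epsilon\in(0,1/2)$ there are $\rho,C>0$ with the following property. If $u\in\mathbb R$ and $|z-u|\le\rho$, there are $\theta\in[0,\epsilon]$ and a probability measure $\omega$ on $[u-\epsilon,u+\epsilon]$, with density at most $C$, such that every subharmonic $v$ on $\mathbb C$ satisfies*
$$v(z)\le(1-\theta)\int v\,d\omega+\theta\max_{|z'-u|\le\epsilon}v(z').$$

**LEMMA 2.** *The function $V_t$ is admissible, continuous and symmetric under conjugation. It is the uniform limit from above of its radial mollifications. The function $V_t(z)-(\operatorname{Im}z)^2$ is bounded, and $\nabla^2V_t=2$ on $|\operatorname{Re}z|>R_1$ for some $R_1>R$.*

**LEMMA 3.** *Let $v$ be smooth, subharmonic and symmetric under conjugation, with $|\nabla v|\le C(1+|z|)$ and with $\nabla^2v\ge1$ on some disc. Fix $m>0$ and a compact interval $J$. For large $\ell$ and each $u\in J$ there is an entire function $\Psi_u$, nonnegative on $\mathbb R$, such that*
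$$|\Psi_u(z)|\le C'\ell^4e^{\ell v(z)}(1+|z|^2)^{-m}\ \text{ on }\mathbb C,\qquad \Psi_u\ge\tfrac14e^{\ell v(u)}\ \text{ on }[u-\ell^{-4},u+\ell^{-4}].$$
*The constant $C'$ does not depend on $u$ or $\ell$.*

**LEMMA 4.** *If $\psi$ is entire and $|\psi(z)|\le Me^{\ell Q(z)}(1+|z|^2)^{-2}$, then $|\int\psi\,d(H-G_n)|\le Mn^{o(1)}$, uniformly in $\psi$ and in $H\in\mathcal N_n$.*

**LEMMA 5.** *Let $H_n$ satisfy (3.3). Generate $\mu_i=H_n^{-1}(U_i)$ from independent uniform variables. Suppose that, for a compact interval $J$, a constant $c>0$ and sets $A_n\subset(0,1)$ of measure $p_n>0$,*
$$\sum_iP_{H_n}(i\in\mathcal S,\ U_i\in A_n,\ X_i\in J)\ge c\,np_n.$$
*Then $E_{G_n}|\mathcal S|\ge n^{1-\max_Jh-o(1)}$.*

**LEMMA 6.** *Let $W_0\ge W$ be a quadratic polynomial with leading coefficient $A>-1$. Suppose that, for some $D,s_0>0$ and $u_0\in\mathbb R$,*
$$W_0(u)-b(u)=D-(1+A)\sinh^2(s_0)\,(u-u_0)^2.$$
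*Define $c>0$ by $c^2=2D/\{(1+A)s_0\sinh2s_0\}$, and suppose that $W=W_0$ on $|u-u_0|\le c\cosh s_0$. Then*
$$\{u\in\mathbb R:V(u)=b(u)\}=[u_0-c,u_0+c].$$
*Moreover, $V=W$ on $|u-u_0|\ge c\cosh s_0$, and at $u=u_0\pm c\cosh s$ with $0\le s\le s_0$,*
$$b(u)-V(u)=\tfrac14(1+A)c^2\sinh(2s_0)(\sinh2s-2s). \tag{6.1}$$
*For $0<t<D$, the same holds for $V_t$, with $W,W_0,D$ replaced by $W-t,W_0-t,D-t$.*

We also use two consequences of (A) and Laplace's method. For $f=G_n*\phi_L$ or $f=G_n*\phi_\ell$,

$$f+n^{-1}=n^{1-2w+o(1)}\ \text{uniformly on }\mathbb R,\qquad f\ge n^{-h-o(1)}\ \text{locally uniformly}. \tag{6.2}$$

The function $h(x)-x^2$ is an infimum of affine functions, so it is concave and $h$ is continuous. Finally, $1/2\le w\le W\le1$, and $w=W=1$ outside $(-R-1,R+1)$.

### 6.1. Proof of Theorem 1

Work in the original units. Condition on the effects, and let $H$ be their empirical law. For an interval $I$, the count $n\hat F(I)$ is a sum of independent indicators with mean $m=nF_H(I)$. The Chernoff bound and the inequality $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$ give

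$$P\big(|\{n\hat F(I)\}^{1/2}-\sqrt m|>t\big)\le2e^{-t^2}.$$

Take $t=\lambda_n-\sqrt2$, and apply this to the $n(n+1)/2$ intervals whose endpoints are among the $j/n$ quantiles of $F_H$, $0\le j\le n$. Any interval lies between two such intervals, the inner one possibly empty, whose means differ from its own by at most 2. Hence $P(H\notin\mathcal C_n)\le\alpha/n$.

If $H\in\mathcal C_n$, then $\hat T\le T(H)$. A signal can then be missed only if $\mu_i<T(H)$ or $Z_i<-z_{\alpha/3}$. At most a fraction $\alpha/3$ of the signals have $\mu_i<T(H)$, and none do for the rank target. The expected missed fraction is therefore at most $\alpha/n+2\alpha/3\le\alpha$. □

The same concentration argument, without conditioning, gives $P(G_n\notin\mathcal C_n)\le1/n$. Since $2\lambda_n\le L$ for large $n$,

$$P_{G_n}(\mathcal C_n\subset\mathcal N_n)\ge1-1/n. \tag{6.3}$$

### 6.2. Proof of Theorem 2

Write $G=G_n$. In Lemma 3 we take $m$ large enough to absorb the polynomial factors below.

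**Proof of part (i).** Fix a small $\epsilon>0$. Let $v$ be a mollification of $V$ with $V\le v\le V+\epsilon$. By Lemma 2, it satisfies the conditions of Lemma 3. Choose $\rho>0$ smaller than the distance from $J$ to any atom outside $J$, and so small that $v$ varies by at most $\epsilon$ between points of $J$ at distance at most $\rho$. For $u\in J$, put

$$\psi(z)=\Psi_u(z)\prod_{j:|d_j-u|>\rho}(z-d_j)^2.$$

Since $v\le Q+\epsilon$, Lemma 4 gives $\int\psi\,dH\le\int\psi\,dG+n^{\epsilon+o(1)}$ for all $H\in\mathcal N_n$.

We bound $\int\psi\,dG$ in three parts. Since $v\le b+\epsilon$, the density on $[-R,R]$ contributes at most $n^{\epsilon+o(1)}$. The region $|x|>R$ contributes at most $n^{-1+\epsilon+o(1)}$. The only atoms that contribute lie in $J$ and within $\rho$ of $u$, and they give at most $n^{v(u)+\epsilon-\min_JB+o(1)}$.

Now $\psi\ge0$ on $\mathbb R$, and $\psi\ge n^{v(u)-o(1)}$ within $\ell^{-4}$ of $u$. Therefore, uniformly in $u\in J$,

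$$H[u-\ell^{-4},u+\ell^{-4}]\le n^{-\min_J(V\wedge B)+\epsilon+o(1)}.$$

Cover $J$ by $O(\ell^4)$ such intervals and let $\epsilon\downarrow0$.

**Proof of part (ii).** Take $t>0$ with $V_t(u)\ge B(u)$, and fix $\epsilon>0$. Choose $I=(u-\eta,u+\eta)\subset J$ on which $V_t\le V_t(u)+\epsilon$.

We first build a perturbation that has a strict peak at $u$. Let $\chi\ge0$ be a smooth function of compact support on $\mathbb R$, equal to 1 on $[-R_1-2,R_1+2]$. Choose $R_2$ such that $|x-u|\le R_2$ on its support, and set

$$\pi(z)=-\epsilon_1\,\chi(\operatorname{Re}z)\operatorname{Re}\tan^2\{(z-u)/R_2\}.$$

The tangent and its derivatives are bounded on $|\operatorname{Re}z|\le1$. So for small $\epsilon_1>0$ we have $|\pi|\le t/4$ and $|\nabla^2\pi|\le1$. The function $\pi$ is harmonic on $|\operatorname{Re}z|<R_1+2$. On $\mathbb R$ it is nonpositive and vanishes at $u$, and $\pi\le-2c$ on $[-R,R]\setminus I$ for some $c>0$.

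Let $\tilde V$ be a mollification of $V_t$, of radius less than 1, with $0\le\tilde V-V_t\le\min(c,t/4,\epsilon)$. Then $v=\tilde V+\pi$ satisfies the conditions of Lemma 3, and $v\le Q-t/2$. Put

$$\psi(z)=\Psi_u(z)\{\eta^2-(z-u)^2\}\prod_{j:d_j\ne u}(z-d_j)^2.$$

Lemma 4 gives $|\int\psi\,d(H-G)|\le n^{-t/2+o(1)}$. The function $\psi$ vanishes at all atoms outside $I$, and $v\le b-c$ on $[-R,R]\setminus I$. Hence

$$\int_{I^c}|\psi|\,dG\le n^{-c+o(1)}+n^{-1+o(1)}.$$

On $I$ we have $\psi\ge0$, and the points within $\ell^{-4}$ of $u$ give $\int_I\psi\,dG\ge n^{v(u)-B(u)-o(1)}$. Since $v(u)\ge B(u)$, this term dominates, so

$$\int\psi\,dH\ge n^{v(u)-B(u)-o(1)}.$$

But $\psi\le0$ on $\mathbb R\setminus I$, and $\psi\le n^{v(u)+2\epsilon+o(1)}$ on $I$. Thus $H(I)\ge n^{-B(u)-2\epsilon-o(1)}$, and $\epsilon$ is arbitrary.

**Proof of part (iii).** Let $J_0=[-R-2,R+2]$. For real $\varphi\in L^2(J_0)$, put

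$$\|\varphi\|^2=\int_{J_0}\varphi^2n^{-2w},\qquad\psi(z)=\int_{J_0}\varphi(x)\phi_L(z-x)\,dx.$$

We claim that, uniformly in $\varphi$ and in $u\in\mathbb R$,

$$|\psi(u)|\le n^{V(u)+o(1)}\Big(\|\varphi\|+\int|\psi|\,dG\Big). \tag{6.4}$$

Normalize the bracket to equal 1, and consider the subharmonic function $v=L^{-1}\log|\psi|$. Since

$$|\phi_L(u+iy-x)|=(L/\pi)^{1/2}n^{y^2-(u-x)^2},$$

the Cauchy–Schwarz inequality gives $v\le Q+o(1)$ on $\mathbb C$.

If $b$ is finite, take $u\in[-R,R]$ and let $b_\epsilon$ be the maximum of $b$ on $[u-\epsilon,u+\epsilon]$. The integral of $|\psi|$ over this interval is at most $n^{b_\epsilon+o(1)}$. With $\omega$ as in Lemma 1, Jensen's inequality gives $\int v\,d\omega\le b_\epsilon+o(1)$. As $Q<2$ on the disc $|z-u|\le\epsilon$, Lemma 1 yields $v(u)\le b_\epsilon+2\epsilon+o(1)$. Hence $v\le b+o(1)$ uniformly on $[-R,R]$. On the rest of $\mathbb R$ we have $Q\le b$.

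In all cases, therefore, $v-o(1)$ is admissible. This proves (6.4).

Write $G'=G|_{K^\delta}$ and $G''=G-G'$. By (A) and the definition of $K^\delta$,

$$\int n^V\,dG''\le n^{-\delta+o(1)}.$$

Integrating (6.4) against $G''$ shows that $\int|\psi|\,dG''$ is a vanishing fraction of the bracket. So (6.4) remains true with $G'$ in place of $G$. For the signed measure $\xi=\nu_n-G''$ and large $n$, it follows that

$$\Big|\int\psi\,d\xi\Big|\le n^{-\delta/2}\Big(\|\varphi\|+\int|\psi|\,dG'\Big).$$

Regard $\int\psi\,d\xi$ as a linear functional of the pair $(\varphi,\psi)$ in $L^2(J_0,n^{-2w}dx)\oplus L^1(G')$. By the Hahn–Banach theorem, there are functions $D$ and $\zeta$ with

$$\int_{J_0}D^2n^{2w}\le n^{-\delta},\qquad|\zeta|\le n^{-\delta/2},\qquad\int\psi\,d\xi=\int_{J_0}\varphi D-\int\psi\zeta\,dG'\quad\text{for all }\varphi.$$

The measure $\tilde H=G+\xi+\zeta G'=(1+\zeta)G'+\nu_n$ is nonnegative, and the last identity says that $f_{\tilde H}-f_G=D$ on $J_0$.

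It remains to bound the Hellinger distance. On $J_0$,

$$(f_{\tilde H}^{1/2}-f_G^{1/2})^2\le\min(D^2/f_G,|D|).$$

By (6.2), the region where $f_G\ge1/n$ contributes at most $n^{-1-\delta+o(1)}$. Where $f_G<1/n$ we have $w\ge1-o(1)$, so the Cauchy–Schwarz inequality bounds the contribution by $n^{-1-\delta/2+o(1)}$. Outside $J_0$, both densities have mass $O(n^{-2})$.

The total mass of $\tilde H$ therefore tends to 1. Normalizing $\tilde H$ at most doubles the $L^2$ distance between the square roots of the densities. This gives (3.3). □

### 6.3. Proof of Theorem 3

**Proof of part (i).** Fix a small $\eta>0$. We show that $T(H)\ge q-\eta$ for all $H\in\mathcal N_n$ when $n$ is large.

For the rank target, (R3) and Theorem 2(ii) give $H(q-\eta,\infty)\ge k/n$, as required.

For the floor target, the claim is immediate if $q=a$. Otherwise, the lower semicontinuous function $V\wedge B$ exceeds $\bar\beta+3c$ on $[a,q-\eta]$ for some $c>0$. Theorem 2(i) gives $H[a,q-\eta]\le n^{-\bar\beta-2c}$. Condition (R1) and Theorem 2(ii) give $H[a,\infty)\ge n^{-\bar\beta-c}$. The ratio is at most $n^{-c}\le\alpha/3$, which proves the claim.

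In the present units, $z_{\alpha/3}$ is $o(1)$. By (6.2) and (6.3),

$$E|\hat{\mathcal S}|\le nP(X_1\ge q-2\eta)+1\le n^{1-\min_{x\ge q-2\eta}h(x)+o(1)}.$$

Let $\eta\downarrow0$.

**Proof of part (ii), floor target.** Fix a small $\eta>0$. By (R2), there is $u\ge a$ with $|u-q|<\eta$ such that $e=(V\wedge B)(u)$ satisfies

$$B>e\quad\text{on }\{x\in K:x\ge a,\ |x-q|\ge\eta\}.$$

Indeed, take a point with $V(u)<\bar\beta$ in the first case of (R2), and take $u=q$ in the second. By compactness, $B>e+2\delta$ on the corresponding part of $K^\delta$ when $\delta$ is small.

Apply Theorem 2(iii), with $\nu_n$ a point mass of size $n^{-V(u)-\delta}$ at $u$. Then $H_n\{u\}\ge n^{-e-\delta-o(1)}$. If $e=V(u)$, this mass comes from $\nu_n$. Otherwise $B(u)<V(u)\le b(u)$, so $u$ is an atom of $G_n$ that lies in $K$ and is retained.

The mass that $H_n$ gives to $\{x\ge a:|x-q|\ge\eta\}$ is at most $n^{-e-2\delta+o(1)}$. Under $H_n$, a signal therefore has $|X_i-q|\le2\eta$ with probability tending to one. By honesty under $H_n$, Lemma 5 applies with $A_n=\{s:H_n^{-1}(s)\ge a\}$ and $J=[q-2\eta,q+2\eta]$. Letting $\eta\downarrow0$ gives

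$$E_{G_n}|\mathcal S|\ge n^{1-h(q)-o(1)}.$$

Honesty under $G_n$ also gives $E_{G_n}|\mathcal S|\ge(1-\alpha)nG_n[q,\infty)\ge n^{1-\min_{u\ge q}B(u)-o(1)}$. The two bounds suffice, because (3.1) implies

$$\kappa^*=\min\Big\{h(q),\ \min_{u\ge q}B(u)\Big\}. \tag{6.5}$$

**Proof of part (ii), rank target.** By (3.5) and compactness, $B>\beta+\delta$ on $K^\delta\cap[q+\eta,\infty)$ when $\delta$ is small. Apply Theorem 2(iii) with $\nu_n=0$. Then $H_n[q+\eta,\infty)=o(k/n)$. By (R3) and Theorem 2(ii), $H_n(q-\eta,\infty)/(k/n)\to\infty$.

We may take $\mathcal I$ to index the $k$ largest $U_i$. Let $A_n=(1-Mk/n,1)$ for a large constant $M$. By Chebyshev's inequality, all $i\in\mathcal I$ have $U_i\in A_n$, except with probability at most $M/(M-1)^2$. The expected number of units with $U_i\in A_n$ and $|X_i-q|>2\eta$ is $o(k)$. Honesty under $H_n$ now gives

$$\sum_iP_{H_n}(i\in\mathcal S,\ U_i\in A_n,\ |X_i-q|\le2\eta)\ge k\Big\{1-\alpha-\frac{M}{(M-1)^2}-o(1)\Big\}.$$

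Applying Lemma 5 and letting $\eta\downarrow0$, we obtain $E_{G_n}|\mathcal S|\ge n^{1-h(q)-o(1)}$.

It remains to show that $h(q)=\kappa^*$. If not, (6.5) gives a point $x_0>q$ with

$$B(x_0)=h(x_0)=\kappa^*<h(q)\le B(q)\le\beta.$$

The harmonic function $h(x_0)-\operatorname{Re}\{(z-x_0)^2\}$ is at most $b$ on $\mathbb R$, by the definition of $h$. It is at most $Q$ on $\mathbb C$, because $h(x_0)\le w(x_0)$. It is thus admissible, so $V(x_0)\ge B(x_0)$ and $x_0\in K$. This contradicts (3.5). □

### 6.4. Proof of Theorem 4

Put $m=\sqrt r$ and $a=\sqrt{r_0}$. Here $b\equiv\infty$, so $V_t=Q-t$. Also $h(x)=\min\{x^2,\beta+(x-m)^2\}$. We have $x_*\ge\sqrt\beta$, and $w(x)=(1+x^2)/2$ on $[0,x_*]$.

Let $0\le u\le m\wedge x_*$. Points $x<0$ do no better than $x=0$ in the definition of $W(u)$. Points $x>x_*$ do no better than $x_*$. If $x_*=1$, this follows from $w\le1$. If $x_*<1$, use the upper bound

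$$w(x)-(x-u)^2\le\tfrac12\{1+\beta+(x-m)^2\}-(x-u)^2.$$

It is exact at $x_*$, and its derivative is $2u-m-x\le0$ for $x\ge x_*$. Consequently,

$$W(u)=\begin{cases}\frac12+u^2&\text{if }u\le x_*/2,\\ \frac12(1+x_*^2)-(x_*-u)^2&\text{if }u>x_*/2.\end{cases}$$

For $\sqrt\beta\le u\le m$, we have $W(u)\ge w(u)\ge(1+\beta)/2>\beta$. It follows that $W(u)-\beta$ has the sign of $u^2-\rho_{\rm scr}$ on $(0,m]$.

If $r_0>\rho_{\rm scr}$, then $W>\beta$ on $[a,m]$. Hence $m\in K^\circ$, $\bar\beta=\beta$ and $q=m$. If $r_0<\rho_{\rm scr}$, then $V(a)<\beta\le\bar\beta$, so $q=a$ and $r_0<\beta$. Conditions (R1) and (R2) hold in both cases. Theorem 3 and (6.5) give the result. □

### 6.5. Proof of Theorem 5

With $m=\sqrt r$, we have $b(u)=\beta+(u-m)^2\cosh2s_0$, and there is an atom at zero. Since $h(x)\le x^2$, with equality for $x^2\le\beta$, we have $W\le W_0:=\frac12+u^2$, with equality for $u^2\le1/8$. Completing the square gives the form in Lemma 6, with $A=1$ and

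$$u_0=m+\frac{m}{2\sinh^2s_0},\qquad D=r+\frac{r}{2\sinh^2s_0}-\Big(\beta-\frac12\Big).$$

If $D\le0$, we are in case (i), and $V(a)\le\frac12+r_0<\beta\le\bar\beta$. Thus $q=a$ and $\kappa^*=r_0$.

Suppose that $D>0$. Then $c^2=D/(s_0\sinh2s_0)$, and both $u_0$ and $c$ are $O(\sqrt r)$, uniformly in $\beta>1/2$. So Lemma 6 applies for $r<r_1(\sigma)$. Substitution shows that $c^2-(u_0-m)^2$ has the sign of $\gamma(\sigma)r-(\beta-\frac12)$.

In case (ii), $m$ is interior to $[u_0-c,u_0+c]$. Hence $m\in K^\circ$ and $\bar\beta=\beta$. For $a$ close to $m$, we have $V=b>\beta$ on $[a,m)$. Thus $q=m$ and $\kappa^*=r$.

In case (i), $m<u_0-c$, so $\bar\beta=b(u_0-c)>\beta$. Between $u_0-c\cosh s_0$ and $u_0-c$, differentiating (6.1) twice with respect to $u$ gives

$$V''=2\cosh2s_0-2\sinh(2s_0)\coth s\le-2.$$

At the right endpoint, $V'=b'>0$. So $V$ is increasing on this interval. On the part of $[0,m]$ to its left, $V=\frac12+u^2$ is increasing as well. Hence $V(a)\le V(m)\le\beta<\bar\beta$, which gives $q=a$ and $\kappa^*=r_0$.

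Conditions (R1) and (R2) hold in every case, so Theorem 3 applies. □

### 6.6. Proof of Theorem 6 and Corollary 1

Here $b(u)=u^2/\tau^2$ and $h(x)=(1-\varrho)x^2$. Therefore

$$W(u)\le W_0(u):=\frac12+\frac{1-\varrho}{1+\varrho}u^2,\qquad\text{with equality for }u^2\le\frac{(1+\varrho)^2}{4(1-\varrho)}.$$

The parameters in Lemma 6 are $u_0=0$, $D=1/2$, $1+A=2/(1+\varrho)$ and $\cosh2s_0=1/\varrho$. They give

$$c^2=\tau^2\,\frac{\tanh2s_0}{2s_0}=\tau^2\beta^*,\qquad c^2\cosh^2s_0=\frac{\beta^*(1+\varrho)}{2(1-\varrho)}.$$

The remaining hypothesis of the lemma holds if $\beta^*\le(1+\varrho)/2$. This is equivalent to $\tanh s_0\le s_0$, which is true.

Thus the contact set of $V_t$ is $|u|\le c\sqrt{1-2t}$ for $t<1/2$. This identifies $K$ and $K^\circ$. It follows that $q=\tau\sqrt{\beta\wedge\beta^*}$, that (R3) holds, and that $\kappa^*=h(q)=\varrho(\beta\wedge\beta^*)$. □

For the corollary, return to the original units and take $\tau^2=P$ and $G=N(0,P)$. For a feasible input law $H$, the difference between $\frac12\log(1+P)$ and the mutual information is

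$$\mathrm{KL}(F_H\|F_G)+\frac{P-E_H\mu^2}{2(1+P)}. \tag{6.6}$$

If $A\le(c-\eta)\sqrt{2\log n}$ and $n$ is large, Theorem 2(ii) shows that $H\notin\mathcal N_n$. The squared Hellinger distance, and hence (6.6), is then at least $1/n$.

If $A\ge(c+\eta)\sqrt{2\log n}$, take $H_n$ from Theorem 2(iii), with $\nu_n=0$ and $\delta$ small. It is supported in $[-A,A]$ and satisfies $H_n\le2G$. By (3.3) and the Cauchy–Schwarz inequality, its second moment is $P+O(n^{-1/2})$.

Under $H_n$, the covariance of $\mu^2$ and $1(|\mu|\le1)$ is bounded away from zero. So multiplying $H_n$ by $1+t\{1(|\mu|\le1)-H_n[-1,1]\}$, for some $t=O(n^{-1/2})$, makes the second moment exactly $P$. The squared Hellinger distance between the marginals remains $O(1/n)$, and their density ratio is bounded. Hence (6.6) is $O(1/n)$.

Choose $n$ in terms of $A$ in each bound, and let $\eta\downarrow0$. The exponent is $A^2/(2c^2)$, as claimed. □

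## 7. Supplemental Material: Proofs of the Lemmas

### 7.1. Proof of Lemma 1

Bound $v(z)$ by its average over the disc of radius $\rho<\epsilon/2$ about $z$. Each nonreal point of that disc lies in the upper or lower half of the disc $|z'-u|<\epsilon$. At such a point, bound $v$ by its integral against harmonic measure for that half-disc.

When $\rho$ is small, the circular arc receives harmonic measure at most $\epsilon$. On the diameter, harmonic measure is dominated by the Poisson kernel of the half-plane. This kernel integrates to one in the horizontal coordinate of its pole, so its average over the small disc is at most $2/(\pi\rho)$. Normalizing the averaged measure on the diameter gives $\omega$. □

### 7.2. Proof of Lemma 2

The function $W(u)+u^2$ is a supremum of affine functions, and so is convex. Hence $Q(z)=W(u)+u^2-\operatorname{Re}(z^2)$ is subharmonic, where $u=\operatorname{Re}z$. Also, $W$ is Lipschitz, and $\nabla^2Q=2$ for $|u|>R+1$. If $b\equiv\infty$, then $V_t=Q-t$ and the lemma follows. Assume from now on that $b$ is finite.

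Choose a smooth function $0\le\chi\le1$ with $\chi''\le2$, equal to 1 on $[-R-2,R+2]$ and to 0 outside some interval $[-R_1,R_1]$. Then $Q-t-\chi(u)$ is admissible. Thus

$$Q-t-\chi(u)\le V_t\le Q-t,$$

which proves the last sentence of the lemma. Symmetry follows from the symmetry of (3.2).

The upper semicontinuous regularization of the supremum of a family of subharmonic functions that is locally bounded above is subharmonic (Ransford, 1995, Theorem 3.4.2). Let $V_t^*$ be this regularization of $V_t$. Clearly $V_t^*\le Q-t$. By Lemma 1, every admissible $v$ satisfies

$$v(z)\le\max_{[u-\epsilon,u+\epsilon]}b+2\epsilon\quad\text{for real }u\text{ and }|z-u|\le\rho.$$

Hence $V_t^*\le b$ on $\mathbb R$. So $V_t^*$ is admissible and equals $V_t$.

The radial mollifications $\tilde V_\epsilon$ of $V_t$ are smooth and subharmonic, and decrease to $V_t$ as the radius $\epsilon$ decreases to zero. They satisfy $\tilde V_\epsilon\le Q-t+C\epsilon$. By Dini's theorem, $(\tilde V_\epsilon-b)_+\to0$ uniformly on $[-R,R]$. On the rest of $\mathbb R$, $\tilde V_\epsilon\le b$ for small $\epsilon$. Thus $\tilde V_\epsilon-o(1)$ is admissible, and

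$$V_t\le\tilde V_\epsilon\le V_t+o(1)\quad\text{uniformly on }\mathbb C.$$

In particular, $V_t$ is continuous. □

### 7.3. Proof of Lemma 3

We use Theorem 4.4.2 of Hörmander (1990) in one variable. If $\Phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\Phi}<\infty$, then $\bar\partial s=g$ has a solution with

$$\int|s|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}.$$

Let $\Lambda$ be the convolution of $\log|z|$ with a smooth probability density supported in a disc where $\nabla^2v\ge1$. Then $\Lambda=\log(1+|z|)+O(1)$. Put $M=8+2m$. For large $\ell$, the function

$$\Phi=\ell v-M\Lambda+2\log|z-u|$$

is subharmonic.

Let $\chi$ be a smooth cutoff, equal to 1 on $|z-u|\le1/\ell$ and supported in $|z-u|\le2/\ell$, with $|\bar\partial\chi|\le C\ell$. Then

$$\int|\bar\partial\chi|^2e^{-\Phi}\le C\ell^2e^{-\ell v(u)}.$$

Solve $\bar\partial s=\bar\partial\chi$ by Hörmander's theorem. The function $p=\chi-s$ is entire, so $s$ is continuous. Since $e^{-\Phi}$ is not integrable near $u$, we have $s(u)=0$ and $p(u)=1$. Moreover,

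$$\int|p|^2e^{-\ell v}(1+|z|)^{M-6}\le C\ell^2e^{-\ell v(u)}.$$

On the disc of radius $1/\{\ell(1+|z|)\}$ about $z$, the function $\ell v$ varies by $O(1)$. The mean value inequality on this disc gives

$$|p(z)|^2\le C\ell^4e^{\ell v(z)-\ell v(u)}(1+|z|)^{8-M}.$$

Cauchy's estimate now gives $|p'|\le C\ell^3$ within $1/\ell$ of $u$. Hence $|p|\ge1/2$ within $\ell^{-4}$ of $u$ when $\ell$ is large. Take $\Psi_u(z)=e^{\ell v(u)}p(z)\overline{p(\bar z)}$. □

### 7.4. Proof of Lemma 4

We write $\psi$ as a Gaussian convolution. For real $x$, define

$$\varphi(x)=(\ell/\pi)^{1/2}\int_{\mathbb R}\psi(u+iy)\,e^{\ell(u+iy-x)^2}\,dy.$$

The integrand is bounded in modulus by $Me^{\ell\{W(u)+(u-x)^2\}}(1+u^2+y^2)^{-2}$. By Cauchy's theorem, $\varphi(x)$ does not depend on $u$.

Since $h(x)-x^2$ is concave, so is $w(x)-x^2$. Let $-2u_x$ be a supergradient of the latter at $x$. Then the maximum defining $W(u_x)$ is attained at $x$, so

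$$W(u_x)+(u_x-x)^2=w(x).$$

In particular $|u_x-x|\le1$. Taking $u=u_x$ gives

$$|\varphi(x)|\le CM\sqrt\ell\;n^{w(x)}(1+x^2)^{-1}. \tag{7.1}$$

For fixed $u$, the integrable function $\varphi(x)e^{-\ell x^2+2\ell xu}$ equals

$$(\ell/\pi)^{1/2}\int\psi(u+iy)e^{\ell(u+iy)^2}e^{-2i\ell xy}\,dy.$$

Fourier inversion at $y=0$ gives $\psi(u)=(\varphi*\phi_\ell)(u)$. Therefore

$$\int\psi\,d(H-G_n)=\int\varphi\,(H*\phi_\ell-G_n*\phi_\ell). \tag{7.2}$$

Since $1/\ell=1/L+1/(L\ell)$, we have $H*\phi_\ell=F_H*\phi_{L\ell}$. The kernel $\phi_{L\ell}$ is unimodal and bounded by $L$. Hence

$$(H*\phi_\ell)(x)=\int_0^LF_H(I_{x,s})\,ds,$$

where $I_{x,s}=\{x':\phi_{L\ell}(x-x')>s\}$ is an interval. For $H\in\mathcal N_n$, Minkowski's inequality gives

$$\big|(H*\phi_\ell)^{1/2}-(G_n*\phi_\ell)^{1/2}\big|\le L^{3/2}/\sqrt n.$$

By (6.2), $|H*\phi_\ell-G_n*\phi_\ell|\le n^{-w+o(1)}$ uniformly on $\mathbb R$. Combining this with (7.1) and (7.2) proves the lemma. □

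### 7.5. Proof of Lemma 5

Let $\pi_i^H(x)$ be the probability that $i\in\mathcal S$ when $X_i=x$ and the other observations are drawn from $F_H$. Given $U_i\in A_n$, the density of $X_i$ is at most $\sqrt L$. The hypothesis therefore implies

$$\sum_i\int_J\pi_i^{H_n}(x)\,dx\ge cn/\sqrt L.$$

By (3.3), $|\pi_i^{H_n}-\pi_i^{G_n}|\le n^{-\delta/6}$. So for large $n$ the same bound holds under $G_n$, with $c/2$ in place of $c$. By (6.2),

$$E_{G_n}|\mathcal S|\ge\sum_i\int_J\pi_i^{G_n}f_{G_n}\ge n^{1-\max_Jh-o(1)}.\qquad\square$$

### 7.6. Proof of Lemma 6

The construction uses the classical fact that a uniform ellipse has the same exterior potential as a semicircle law on its focal segment. We verify what is needed directly.

Write $z=u_0+c\cosh(s+i\theta)$ with $s\ge0$. Let $E$ be the filled ellipse $s\le s_0$. Its focal segment $s=0$ is $[u_0-c,u_0+c]$. Set $U=0$ outside $E$, and on $E$ set

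$$U=\frac{(1+A)c^2}{4}\Big[\cosh2s-\cosh2s_0+2(s_0-s)\sinh2s_0+\{1-\cosh(2s_0-2s)\}\cos2\theta\Big].$$

This is even in $\theta$, and its gradient in $(s,\theta)$ vanishes at the foci. So $U$ is a Lipschitz function of $z$. We show that $V=Q-U$.

*Subharmonicity.* The Jacobian of the coordinates is $c^2(\cosh2s-\cos2\theta)/2$. It follows that $\nabla^2U=2(1+A)=\nabla^2Q$ inside $E$, off the focal segment. Both $U$ and its gradient vanish at $s=s_0$. On the focal segment,

$$\partial_sU=-\tfrac12(1+A)c^2\sinh(2s_0)(1-\cos2\theta)\le0.$$

Hence the distributional Laplacian of $Q-U$ is nonnegative on $\mathbb C$, and it vanishes inside $E$ off the segment.

*The obstacle $Q$.* For fixed $s$, the function $U$ is smallest when $\cos2\theta=1$. There, $\partial_sU$ is a positive multiple of

$$\sinh2s+\sinh(2s_0-2s)-\sinh2s_0,$$

which is nonpositive. Since $U=0$ at $s=s_0$, we have $U\ge0$.

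*The obstacle $b$.* Substituting $s=0$ gives $U=W_0-b$, so $Q-U=b$ on the focal segment. Substituting $\cos2\theta=1$ shows that $b-(Q-U)$ equals the right side of (6.1), which is positive for $s>0$. In particular $W_0<b$ at the two real vertices of $E$. Beyond these vertices, $Q-U=W\le W_0<b$.

Thus $Q-U$ is admissible. Any admissible $v$ is at most $Q-U$ outside $E$, on $\partial E$ and on the focal segment. By the maximum principle, the same holds throughout $E$. Hence $V=Q-U$, and the assertions about $V$ follow.

Subtracting $t$ from $W$ and $W_0$ replaces $D$ by $D-t$ and shrinks the ellipse. The same proof therefore applies to $V_t$. □
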